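# The statistical value of tree-structured environments for disentangled representations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a predictor evolves by sparse changes along a known tree of environments, its latent features can be identified up to permutation and scaling (Layne et al., 2024). That guarantee uses the exact predictor at every node, and the shape of the tree plays no part in it. We ask how much a given tree helps when its environments are sampled finitely and unevenly. The answer is one number. View the tree as an electrical network in which sample sizes are conductances to ground, let $K_{ab}$ be the current in arc $b$ driven by a unit battery in arc $a$, and set $\mathcal I=\sum_{a,b}K_{ab}^4$. For random sparse changes and an encoder that is linear in known features, we prove that the minimax probability of failing to disentangle has exponent of order $\mathcal I$, uniformly over all trees and all allocations of samples. When no single change can be resolved, we also find the exact asymptotic likelihood ratio: it is a fourth-power criterion applied to a ridge fit. Tree shape matters greatly. At signal-to-noise ratio $\nu\le 1$ per environment, a star needs on the order of $\nu^{-4}$ environments, a single lineage $\nu^{-3/2}$, and a balanced tree $\nu^{-1}$, which no tree can improve.

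## 1 Introduction

Consider predicting a phenotype from gene expression in many cell types. Expression determines a few latent quantities, such as pathway activities, whose effects on the phenotype drift as cells differentiate. Layne et al. (2024) model this drift by sparse changes along the differentiation tree. They propose Tree-Based Regularization (TBR), which penalizes the number of changes. If each arc changes at most one effect, each effect changes somewhere, and the predictor is known exactly in every environment, then the sparsest fit is disentangled.

In that setting the tree only says which predictors to subtract, so a star is as good as a deep hierarchy. An actual atlas is different. Ancestral types are missing, and rare types contribute few cells. A change on one arc may be invisible in any pair of environments and yet show up when whole clades are compared. But such comparisons add up many changes, and a sum of many sparse changes is nearly Gaussian, so it says little about the latent axes.

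This raises a question that, to our knowledge, has not been asked: *which trees, sampled in which ways, contain enough information to disentangle?*

We answer it for the random model of changes that Layne et al. use in their simulations. Theorem 3.4 shows that the order of the error exponent is a quantity $\mathcal I$, computable before any phenotype is measured. It places no restriction on depth, degrees, hidden nodes or sample sizes. In particular, consistent disentanglement is possible if and only if $\mathcal I\to\infty$. Theorem 3.5 gives exact constants when individual changes cannot be resolved. Our estimator uses no sparsity penalty, and on some trees it needs exponentially fewer environments than the penalty of TBR does (Proposition 4.2).

## 2 Problem formulation

Let $\mathcal T=(\mathcal E,\mathcal A)$ be a known finite directed tree with root $0$. Its nodes are the environments. In environment $e$, the target depends on $k$ latent features $\Psi(X)$ through

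$$Y=w_e^\top\Psi(X)+\sigma\epsilon,\qquad w_e=w_0+\tau\sum_{a\in\mathrm{path}(0,e)}\delta_a .$$

The noise $\epsilon$ is standard Gaussian and independent across samples. The scales $\sigma,\tau>0$ are known, and $w_0$ is unknown. This is the model of Layne et al. without noise in the latents.

Environment $e$ supplies $N_e\ge0$ samples, and we call $\nu_e=N_e\tau^2/\sigma^2$ its *precision*. Hidden environments have precision zero.

### 2.1 The tree as an electrical network

Regard each arc as a unit resistor. Connect each observed environment $e$ to ground by a *lead* of conductance $\nu_e$. We use *edge* for either an arc or a lead.

For a potential $f:\mathcal E\to\mathbb R$, let $Df$ be the vector with entry $f_{e'}-f_e$ on the arc $(e,e')$ and entry $\sqrt{\nu_e}f_e$ on the lead of $e$. Let $V$ be the range of $D$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Define

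$$K=(\Pi_{ab})_{a,b\in\mathcal A},\qquad \mathcal I=\sum_{a,b\in\mathcal A}K_{ab}^4 .$$

By Kirchhoff's laws, $K_{ab}$ is the current through $b$ when a unit battery is inserted in $a$. We call $\mathcal I$ the *information* of the sampled tree.

## 3 Disentanglement from finitely many samples

The changes below have isotropic covariance, so second moments cannot distinguish the true latents from a rotation of them. The fourth cumulant can. We first show that the part of it which survives pooling and noise determines what any method can learn. We then sharpen this to a statement about the likelihood.

### 3.1 The failure probability on every tree

**Assumption 3.1 (Random sparse changes).** We have $k\ge3$ and $1\le S<k$. The $\delta_a$ are independent. Each has a uniformly random support of size $S$, with independent $\mathcal N(0,k/S)$ entries on it.

**Assumption 3.2 (Encoder class).** We have $\Psi=A\phi$ for a known map $\phi$ into $\mathbb R^d$, where $d\ge k$. The unknown $A$ lies in the set $\Theta$ of $k\times d$ matrices with singular values in $[1/\Lambda,\Lambda]$.

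**Assumption 3.3 (Design).** The inputs are fixed, and those of environment $e$ satisfy $\sum_i\phi(x_i)\phi(x_i)^\top=N_eI$.

With $d=k$, Assumption 3.2 describes what remains after linear identification. Appendix A.6 relaxes Assumption 3.3. Under Assumption 3.1, $\delta_a$ has covariance $I$, and $\langle u,\delta_a\rangle$ has fourth cumulant

$$\kappa(u)=3\gamma\Big(\|u\|_4^4-\frac{\|u\|_2^4}{k}\Big),\qquad \gamma=\frac{k(k-S)}{S(k-1)} .$$

Let $\mathrm{err}(A',A)$ be the minimum of $\|A'-PA\|_F$ over signed permutation matrices $P$. The minimax failure probability is

$$\mathrm{Fail}(\varepsilon)=\inf_{\hat A}\ \sup_{A\in\Theta,\,w_0}\ \mathbb P\big(\mathrm{err}(\hat A,A)>\varepsilon\big),$$

where the probability is over the changes and the noise.

**Theorem 3.4 (Information of a sampled tree).** *Under Assumptions 3.1–3.3 there are $c,C>0$, depending only on $k,d,S,\Lambda$, such that for every tree, all sample sizes and every $0<\varepsilon\le1/2$,*

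$$c\,e^{-C\mathcal I}\ \le\ \mathrm{Fail}(\varepsilon)\ \le\ 2\,e^{-c\varepsilon^2\mathcal I}.$$

*Hence, along any sequence of sampled trees, the latents can be recovered consistently if and only if $\mathcal I\to\infty$.*

Appendices A.1 and A.2 prove the two bounds.

**Proof sketch.** The least-squares coefficients of the observed environments are sufficient. Divided by $\tau$, they equal $\bar y_e=A^\top w_e/\tau+\nu_e^{-1/2}\xi_e$, with independent standard Gaussian $\xi_e$. Fit the ridge analogue of TBR,

$$\min_{f:\mathcal E\to\mathbb R^d}\ \sum_e\nu_e\|f_e-\bar y_e\|^2+\sum_{(e,e')\in\mathcal A}\|f_{e'}-f_e\|^2, \tag{1}$$

and let $z_a$ be the fitted change on arc $a$. Put $\zeta_a=A^\top\delta_a$ on arcs, and $\zeta_b=-\xi_e$ on the lead $b$ of $e$. The objective in (1) is $\|D(f-f^*)+\zeta\|^2$, where $f_e^*=A^\top w_e/\tau$. Its optimal residual is therefore $\Pi\zeta$, and

$$z_a=\sum_{\text{edges }b}\Pi_{ab}\,\zeta_b . \tag{2}$$

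Summing the fourth Hermite polynomial of $\langle v,z_a\rangle$ over arcs gives mean $\mathcal I\,\kappa(Av)$ and variance $O(\mathcal I)$. This drives the upper bound.

For the lower bound, we show that a network with small $\mathcal I$ produces nearly Gaussian data. We then reveal the exact predictors at $O(1+\mathcal I)$ nodes, which splits the problem into independent parts. The difficulty is that revealing one node can expose an exactly sparse change next to it, and revealing the next node can expose another. A resistance estimate shows that this cascade stops after boundedly many steps.

### 3.2 The likelihood when no single change is resolved

Take $d=k$ and an orthogonal encoder $A=U$. Let $P_U$ be the joint law of the differences $\bar y_e-\bar y_{e'}$, which is the part of the data free of $w_0$. The entry $K_{aa}$ is the fraction of the variance of $\delta_a$ that a linear function of these differences can explain. Define the quartimax criterion of the ridge fit,

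$$q(U)=\sum_{a\in\mathcal A}\|Uz_a\|_4^4 .$$

**Theorem 3.5 (Exact asymptotics).** *Let Assumptions 3.1–3.3 hold along a sequence of sampled trees with $\max_aK_{aa}\to0$ and $\mathcal I\to\iota<\infty$. Fix orthogonal matrices $U,U'$ with rows $u_i,u'_j$. Under $P_U$,*

$$\log\frac{dP_U}{dP_{U'}}=\frac\gamma8\big(q(U)-q(U')\big)+o_P(1)\ \Longrightarrow\ \mathcal N(s^2/2,\,s^2),$$

*where*

$$s^2=\frac34\,\gamma^2\iota\Big(k-\sum_{i,j}\langle u_i,u_j'\rangle^4\Big).$$

*If $s>0$, the smallest average error of a test between $P_U$ and $P_{U'}$ tends to $\mathbb P(\mathcal N(0,1)>s/2)$, and choosing the larger value of $q$ attains this limit.*

Appendix A.3 gives the proof. In this regime, trees of very different shapes have the same limiting errors as soon as they have the same $\mathcal I$.

## 4 Case studies

**Proposition 4.1 (Three shapes).** *Every sampled tree satisfies $\mathcal I\le\sum_e\nu_e$. If $n\ge2$ environments are observed, each with precision $\nu$, then the following hold with absolute constants.*

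| Tree | Observed | Range | $\mathcal I\asymp$ |
|---|---|---|---|
| Star with $n$ arms of $\ell$ arcs | tips | all $\nu>0$ | $n\ell^2/(\ell+1/\nu)^4$ |
| Path (one lineage) | all nodes | $\nu\le1,\ n\ge4\nu^{-1/2}$ | $n\nu^{3/2}$ |
| Balanced binary tree | leaves | $\nu\le1,\ n\ge2/\nu$ | $n\nu$ |

The calculations are in Appendix A.4.

**Hierarchy.** For weak changes, the thresholds for $n$ are $\nu^{-4}$ on the ordinary star ($\ell=1$), $\nu^{-3/2}$ on a lineage, and $\nu^{-1}$ on a balanced tree. The balanced tree is within a constant of the best use of a given total sample size, however thinly the samples are spread over its leaves.

**Sibling pairs.** One might keep only the differences between sibling leaves of a balanced tree, since the underlying changes are $2S$-sparse. These have the same law as differences between disjoint pairs of tips of a star. By Theorem 3.4, every consistent method based on them needs $n\nu^4\to\infty$, although $n\nu\to\infty$ suffices with the whole tree.

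**Sparsity level.** In Theorem 3.5, sparsity enters only through $\gamma^2\mathcal I$. For $k=5$, matching the error at $S=1$ takes $256$ times as much information at $S=4$.

**Long branches.** When $\nu\ge1/\ell$, a star with long arms has $\mathcal I\asymp n/\ell^2$, so $n\gg\ell^2$ tips suffice. Counting changes requires exponentially many tips, even with exact data and $S=1$.

**Proposition 4.2 (The $L_0$ penalty on long branches).** *Give TBR the exact predictors at the tips of a star with $n$ arms of $\ell$ arcs. With probability at least $1-nk(1-S/k)^\ell$, every invertible mixture of the true latents fits these predictors with an $L_0$ penalty no larger than the true latents require.*

*Proof.* Any latent coordinate can be fitted with $n-1$ changes: give the root the weight of the first tip, and make one change on each other arm. With the stated probability, every true weight changes on every arm. Almost surely it then takes $n$ distinct values at the tips, so it requires $n-1$ changes. ∎

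## 5 Related work

The model and the $L_0$ objective are due to Layne et al. (2024), building on the phylogenetic regularization of Layne et al. (2020). Their guarantee concerns exact predictors, as does the multi-task result of Lachapelle et al. (2023).

**Finite-sample disentanglement.** Acartürk et al. (2024) and Lee et al. (2026) give error bounds for interventional models with well-sampled environments. Minimax rates from independent observations are known for independent component analysis (Auddy and Yuan, 2025) and for noisy Bernoulli–Gaussian dictionaries (Peng, 2026). Those two papers track dimension and conditioning, which we hold fixed. Independent observations correspond essentially to the star. Our bounds cover the dependence created by an arbitrary tree, uniformly in the noise levels.

**Fourth moments.** Rotating by fourth powers goes back to Neuhaus and Wrigley (1954), and its statistical basis is developed by Comon (1994) and Rohe and Zeng (2023). Lange and Ryan (1989) examine predicted random effects for non-normality. Our estimator combines these ideas. What is new is its optimality on every tree.

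**Information on trees.** Evans et al. (2000) bound root reconstruction by an effective conductance, and Ané (2008) derives effective sample sizes for Brownian traits. Wang (2026) obtains minimax denoising rates on arbitrary trees. These results concern values on the tree, whereas we estimate the axes in which the values change sparsely. The matrix $I-K$ is a block of the transfer current matrix of Burton and Pemantle (1993).

**Proof techniques.** We use a truncated second moment, a standard device (see Reeves et al., 2019). Identifying a likelihood ratio by matching its second moment follows the idea of Janson (1995).

## 6 Conclusion

The statistical value of a sampled tree is the sum of the fourth powers of its currents. This number decides whether disentanglement is possible, gives the order of the error exponent, and fixes the limiting likelihood ratio when changes are individually unresolved.

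Our constants depend on the dimensions, and we do not claim that the dependence on $\varepsilon$ is optimal for every tree. The lower bound persists for any larger encoder class, but the upper bound does not cover learning the feature map $\phi$. Skewed changes, for which third moments carry information, are also left open.

## A Appendix

A *network* is a tree with leads and a possibly empty set of *grounded* nodes, at which potentials must vanish. We define $V,\Pi,K,\mathcal I$ as in §2.1, using these potentials. The *observation* of a network is $\Pi\zeta$.

If no node is grounded, the residual of (1) is a linear function of $\bar y$ that vanishes exactly when all $\bar y_e$ agree. The observation is then equivalent to the differences $\bar y_e-\bar y_{e'}$.

A *piece* is a connected set of edges, with leads viewed as pendant edges. It is itself a network. Write $p_b$ for column $b$ of $\Pi$. For arcs $a,b$,

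$$\langle p_a,p_b\rangle=K_{ab},\qquad 0\preceq K\preceq I,\qquad \sum_{b\in\mathcal A}K_{ab}^2\le K_{aa}\le\mathcal I^{1/4}.$$

We write $K^{\circ r}$ for the entrywise power. We write $H_m(x;c)$ for the Hermite polynomial with variance $c$, so that $H_4(x;c)=x^4-6cx^2+3c^2$. Implied constants depend only on $k,d,S,\Lambda$. The elementary Lemmas A.3–A.6 are collected in Appendix A.5.

### A.1 Proof of the upper bound in Theorem 3.4

**Step 1: Estimating moments.** Assume $\mathcal I\ge1$ and fix a unit vector $v$. Put

$$x_a=\langle v,z_a\rangle,\qquad c_v=\|Av\|^2,\qquad s_a=\sum_{b\in\mathcal A}K_{ab}^2\le1,\qquad J=\sum_as_a\ge\mathcal I .$$

By (2), $\operatorname{Var}x_a=K_{aa}+(c_v-1)s_a$. Define

$$\hat c_v=1+\frac1J\sum_a(x_a^2-K_{aa}),\qquad \hat\kappa_v=\frac1{\mathcal I}\sum_aH_4\big(x_a;\,K_{aa}+(\hat c_v-1)s_a\big).$$

For $|\beta_a|\le1$, the sum $\sum_a\beta_ax_a^2$ is a quadratic form in the independent variables $\langle v,\zeta_b\rangle$. Its matrix has squared Frobenius norm $\sum\beta_a\beta_bK_{ab}^2\le J$, so its variance is $O(J)$. In particular $\mathbb E(\hat c_v-c_v)^2=O(1/J)$.

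With $T(v)$ as in Lemma A.6,

$$\mathcal I\hat\kappa_v-T(v)=-6(\hat c_v-c_v)\sum_as_a(x_a^2-\mathbb Ex_a^2)+3(\hat c_v-c_v)^2\sum_as_a^2 .$$

By Cauchy–Schwarz, the right side has expected absolute value $O(1)$. Lemma A.6 now gives

$$\mathbb E|\hat c_v-c_v|+\mathbb E|\hat\kappa_v-\kappa(Av)|=O(\mathcal I^{-1/2}).$$

**Step 2: Inverting the moments.** Fix a finite set of unit vectors whose values determine every quartic form, and hence every quadratic form. Let $\mathsf m(A)$ list $\|Av\|^2$ and $\kappa(Av)$ over this set. Since $\gamma>0$, it determines the forms $\|Av\|_2^2$ and $\|Av\|_4^4$.

If $\mathsf m(A')=\mathsf m(A)$, then $A'=UA$ for an orthogonal $U$ that preserves the $4$-norm. Each column of $U$ has $2$-norm and $4$-norm equal to one, so $U$ is a signed permutation.

The derivative of $\mathsf m$ is also injective. Suppose it annihilates $\dot A$. Then $A^\top\dot A+\dot A^\top A=0$, which forces $\dot A=\Omega A$ with $\Omega$ antisymmetric. The quartic form then gives $\sum_ju_j^3(\Omega u)_j\equiv0$, so $\Omega=0$.

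It follows that $\mathrm{err}(A',A)=O(\|\mathsf m(A')-\mathsf m(A)\|)$ on the compact set $\Theta$. Otherwise a subsequence of violating pairs would, after signed permutations, converge to a common point, and their normalized differences would converge to a kernel vector of the derivative.

Let $\hat A\in\Theta$ have the moments closest to the estimates. For some constant $C_1\ge1$,

$$\mathbb E\,\mathrm{err}(\hat A,A)\le C_1\mathcal I^{-1/2}. \tag{3}$$

**Step 3: Amplification.** Apply Lemma A.4 with $h=(12C_1/\varepsilon)^2$. It gives $m$ edge-disjoint pieces of information at least $h$, where $m\ge\mathcal I/(32h)-1/4$.

Compute $\hat A$ separately on each piece. By (2), each estimate depends only on the $\zeta_b$ of its own piece, so the estimates are independent. By (3), each is within $\varepsilon/3$ of $A$ with probability at least $3/4$.

Following the median selection of Hsu and Sabato (2016), output an estimate that is within $2\varepsilon/3$ of more than half of them, if one exists. When more than half are within $\varepsilon/3$ of $A$, such an estimate exists and is within $\varepsilon$ of $A$. Hoeffding's inequality bounds the failure probability by $e^{-m/8}\le2e^{-\mathcal I/(256h)}$. ∎

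### A.2 Proof of the lower bound in Theorem 3.4

Let $U$ rotate the first two coordinates by $\pi/4$. We compare $A=(I,0)$ with $A=(U,0)$, taking $w_0=0$. The last $d-k$ coordinates are pure noise, so we may assume $d=k$. The two encoders are at distance $(4-2\sqrt2)^{1/2}>1\ge2\varepsilon$.

For a network, let the *overlap* $\omega$ be one minus the total variation distance between the two laws of its observation. When the root is grounded and $w_0=0$, the observation determines $\bar y$. Le Cam's two-point bound gives $\mathrm{Fail}(\varepsilon)\ge\omega/2$ for that network. We use four facts.

1. Grounding a node shrinks $V$. The new observation determines the old one, so $\omega$ cannot increase.
2. If the edges are partitioned into pieces whose shared nodes are all grounded, then $V=\bigoplus_iV_i$. The observations of the pieces are independent, so $\omega\ge\prod_i\omega_i$.
3. A single arc with both ends grounded has $\omega\ge\omega_0$, where $\omega_0$ is the probability that a support contains both or neither of $1,2$. On that event the law of $\delta_a$ is invariant under $U$. We have $\omega_0>0$ because $k\ge3$.
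4. There is $\alpha_0\in(0,1]$ such that every network with $\mathcal I^{1/4}\le\alpha_0$ has $\omega\ge1/2$. Indeed, by Lemma A.2 with $\iota=0$, both laws approach the same rotation-invariant Gaussian law in total variation as $\mathcal I\to0$.

**Lemma A.1 (The cascade stops).** *For each $j\ge0$ there are $\alpha_j,c_j\in(0,1]$ with the following property. If a network has $\mathcal I^{1/4}\le\alpha_j$, then grounding at most $j$ further nodes leaves overlap at least $c_j$.*

*Proof.* Fact 4 is the case $j=0$. Given the case $j$, put $\theta=\alpha_j^2/4$ and $\alpha_{j+1}=\theta^2/4$. We use the resistances $R$ and branch conductances $g$ of Lemma A.5, computed before any further grounding.

Let $e_0$ be one of the nodes to be grounded, and walk from it as follows. Suppose $e_{i-1}$ is ungrounded and has an arc $a_i$, other than the one just crossed, with $g_i:=g(e_{i-1},a_i)>\theta$. Then cross this arc to $e_i$. Let the walk stop at $e_r$.

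Lemma A.5(i) gives

$$R(e_{i-1},a_i)=\frac1{K_{a_ia_i}}-\frac1{g_i}\ge\frac4{\theta^2}-\frac1\theta\ge\frac2{\theta^2}.$$

Thus the lead and the branches at $e_{i-1}$ other than $a_i$ have total conductance at most $\theta^2/2$. For $1\le i<r$, this bound at $e_i$ yields

$$\frac1{g_i}=1+R(e_i,a_i)\ge1+\frac1{g_{i+1}+\theta^2/2}\ge\frac1{g_{i+1}}+\frac12 .$$

Since $1\le1/g_i<1/\theta$, we obtain $r+1\le2/\theta$.

Delete the $r$ arcs of the walk. Each remaining component contains exactly one $e_i$. In that component, $e_i$ is either grounded or has all branch conductances at most $\theta$. This follows from the bound above for $i<r$, and from the stopping rule for $i=r$. By Lemmas A.3 and A.5(ii), the component with $e_i$ grounded satisfies

$$\mathcal I^{1/4}\le\alpha_{j+1}+\sqrt\theta\le\alpha_j.$$

Now ground all of $e_0,\dots,e_r$ together with the remaining prescribed nodes, of which there are at most $j$. Apply the case $j$ to each component and Fact 3 to each arc of the walk. Facts 1 and 2 give the claim with $c_{j+1}=(\omega_0c_j)^{2/\theta}$. ∎

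To finish the proof, apply Lemma A.4 to the original network with $h=\alpha_2^4$. This partitions it into $p\le2\mathcal I/h+1$ pieces of information less than $h$. Mark the root and every shared node. If piece $i$ contains $n_i$ marked nodes, then $n_i\ge1$, and (6) below gives $\sum_in_i\le2p-1$.

When $n_i\ge3$, take the subtree spanning the marked nodes of piece $i$ and mark its branch points too. The marks divide this subtree into at most $2n_i-3$ paths. Assign each part hanging off the subtree to a path that contains its point of attachment.

We obtain at most $4p$ pieces in all. They meet only at marked nodes, each contains at most two marked nodes, and each has information less than $h$ by Lemma A.3. Ground all marked nodes. Facts 1 and 2 and Lemma A.1 give

$$\mathrm{Fail}(\varepsilon)\ge\tfrac12c_2^{4p}\ge c\,e^{-C\mathcal I}.\qquad∎$$

### A.3 Proof of Theorem 3.5

Take $A=I$. Let $P$ be the law of the observation, and let $Q$ be its law when every $\zeta_b$ is standard Gaussian. Put

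$$\chi_{aj}=\frac kS\,\mathbf 1[\delta_{aj}\ne0]-1 .$$

The vectors $\chi_a$ are independent, centered and bounded, with covariance $\Gamma=\gamma(I-\mathbf 1\mathbf 1^\top/k)$. Define

$$\mathsf X=\frac18\sum_a\Big[\sum_j\Gamma_{jj}H_4(z_{aj};K_{aa})+\sum_{i\ne j}\Gamma_{ij}H_2(z_{ai};K_{aa})H_2(z_{aj};K_{aa})\Big].$$

By polarization, $\mathsf X$ is a fixed linear combination of the statistics $T(v)$ of Lemma A.6.

**Lemma A.2 (Comparison with a Gaussian).** *Consider a sequence of networks, possibly with grounded nodes, in which $\lambda:=\max_aK_{aa}\to0$ and $\mathcal I\to\iota<\infty$. Put*

$$\mu^2=\iota\Big(\tfrac18\operatorname{tr}\Gamma^2+\tfrac14\sum_j\Gamma_{jj}^2\Big).$$

*Then $P$ is the sum of a measure $L\,dQ$ and a nonnegative measure of mass $o(1)$, where $L-e^{\mathsf X-\mu^2/2}\to0$ in $Q$-probability. Under $Q$, any finitely many $T(v)$ are jointly asymptotically normal, and $\mathsf X\Rightarrow\mathcal N(0,\mu^2)$.*

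*Proof.* Let $W=K^{\circ2}$. Schur's inequality gives $\|K^{\circ r}\|_{\rm op}\le\lambda^{r-1}$. Since $\|W\|_F^2=\mathcal I$, both $\|W^2\|_F$ and $\operatorname{tr}W^3$ tend to zero.

**Step 1: The limit under $Q$.** Hermite orthogonality gives $\operatorname{Var}_Q\mathsf X\to\mu^2$ and

$$\operatorname{Cov}_Q\big(T(v),T(v')\big)=24\,\mathcal I\,\langle v,v'\rangle^4. \tag{4}$$

A sequence in a fixed Wiener chaos is asymptotically normal if its variances converge and all nontrivial contractions of its kernels tend to zero (Nualart and Peccati, 2005).

A linear combination of the $T(v)$ has as its kernel the product of a fixed tensor with $t=\sum_ap_a^{\otimes4}$. Flatten $t$ into a matrix with $r\in\{1,2,3\}$ row indices. Its operator norm is at most

$$\|K^{\circ r}\|_{\rm op}^{1/2}\,\|K^{\circ(4-r)}\|_{\rm op}^{1/2}\le\lambda.$$

Each contraction therefore has norm $O(\lambda\sqrt{\mathcal I})\to0$.

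**Step 2: The limit under $P$.** Use the expansion (7) to write $\mathsf X=\mathsf X'+\mathsf X''$, where $\mathsf X''$ collects the tuples in which some arc is repeated. The sum of $t_{\mathbf b}^2$ over these tuples is at most $6\operatorname{tr}W^3\to0$. Hence $\mathsf X''$ has vanishing variance under both laws.

Moreover, $\mathsf X''$ carries the whole mean. The joint cumulant of $(\delta_{ai},\delta_{ai},\delta_{aj},\delta_{aj})$ is $\Gamma_{ij}$ for $i\ne j$ and $3\Gamma_{jj}$ for $i=j$. So $\mathsf X''\to\mu^2$ under $P$, while $\mathsf X''\to0$ under $Q$.

The remainder $\mathsf X'$ is affine in $\zeta_b$ for each arc $b$. Replace these vectors by Gaussian ones, one at a time. At every stage, the orthogonality used in Lemma A.6 shows that the coefficient of $\zeta_b$ has second moment $O(\pi_b)$, where

$$\pi_b=\sum_{b_2,b_3,b_4}t_{bb_2b_3b_4}^2=\sum_{a,a'}K_{ab}K_{a'b}K_{aa'}^3\le\lambda,\qquad \sum_b\pi_b\le\mathcal I .$$

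For polynomials of bounded degree in independent vectors drawn from finitely many laws with all moments finite, the $L^3$ and $L^2$ norms are comparable (hypercontractivity; see Mossel et al., 2010). The first two moments of the exchanged vectors agree. By Taylor's theorem, the expectation of a test function of $\mathsf X'$ with bounded third derivative changes in total by $O(\sum_b\pi_b^{3/2})\to0$. Thus $\mathsf X\Rightarrow\mathcal N(\mu^2,\mu^2)$ under $P$.

**Step 3: A good event.** Given $\chi$, the $k$ columns of the observation are independent Gaussian vectors in $V^\perp$. Their covariances are $I+M_j$, where

$$M_j=\sum_a\chi_{aj}\,p_ap_a^\top .$$

Put $F^j_{ab}=p_a^\top M_jp_b=\sum_{a'}\chi_{a'j}K_{aa'}K_{a'b}$ and $B^j=(F^j)^{\circ2}$. We have three direct estimates:

- $|F^j_{aa}|\le k\lambda$.
- $\sum_aF^i_{aa}F^j_{aa}=\chi_{\cdot i}^\top W^2\chi_{\cdot j}$ has mean $\mathcal I\,\Gamma_{ij}$ and variance $O(\|W^2\|_F^2)$.
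- $\mathbb E\|B^j\|_F^2=\sum_{a,b}\mathbb E(F^j_{ab})^4=O(\|W^2\|_F^2)$.

For symmetric matrices $G_a$, symmetrization and the noncommutative Khintchine inequality (Buchholz, 2001) give

$$\mathbb E\operatorname{tr}\Big(\sum_a\chi_{aj}G_a\Big)^{2m}\le C_{m,k}\operatorname{tr}\Big(\sum_aG_a^2\Big)^m.$$

For $G_a=p_ap_a^\top$ we have $\sum_aG_a^2=\sum_aK_{aa}p_ap_a^\top$. A unit eigenvector $x$ of this matrix has eigenvalue $\sum_aK_{aa}\langle p_a,x\rangle^2$, and the weights $\langle p_a,x\rangle^2$ sum to at most one. Jensen's inequality, summed over an eigenbasis, bounds the trace on the right by $\sum_aK_{aa}^{m+1}$. Therefore

$$\mathbb E\operatorname{tr}M_j^6=O(\mathcal I),\qquad \mathbb E\operatorname{tr}M_j^8=O(\lambda\mathcal I).$$

Fix $h$, and let $\rho\to0$ slowly. Let $\mathcal G$ be the event that, for all $i,j$,

$$\Big|\sum_aF^i_{aa}F^j_{aa}-\iota\Gamma_{ij}\Big|\le\rho,\qquad\|B^j\|_F\le\rho,\qquad\operatorname{tr}M_j^8\le\rho,\qquad\operatorname{tr}M_j^6\le h .$$

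Then $\limsup\mathbb P(\mathcal G^c)=O(\iota/h)$. Let $L\,dQ$ be the part of $P$ that comes from $\mathcal G$.

**Step 4: The second moment.** Let $\chi'$ be an independent copy of $\chi$. Gaussian integration gives

$$\mathbb E_QL^2=\mathbb E\Big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\prod_j\det(I-M_jM_j')^{-1/2}\Big]=\mathbb E\Big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\exp\sum_{m\ge1}\ell_m\Big],$$

where $\ell_m=\frac1{2m}\sum_j\operatorname{tr}(M_jM_j')^m$. On the two good events, Hölder's inequality for Schatten norms gives $|\ell_3|\le kh$ and $\sum_{m\ge4}|\ell_m|=O(\rho)$.

Fix any sequence of $\chi\in\mathcal G$, and regard the first three terms as functions of an unconditioned $\chi'$.

The term $\ell_1=\frac12\sum_{a,j}\chi'_{aj}F^j_{aa}$ is a sum over $a$ of independent centered variables of size $O(\lambda)$. It converges in law to $\mathcal N(0,\frac14\iota\operatorname{tr}\Gamma^2)$.

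The term $\ell_2=\frac14\sum_j\chi_{\cdot j}'^\top B^j\chi'_{\cdot j}$ has variance $O(\rho^2)$. Its mean is $\frac14\sum_j\Gamma_{jj}\operatorname{tr}B^j$, which tends to $\frac14\iota\sum_j\Gamma_{jj}^2$.

The term $\ell_3$ tends to zero in $L^2$. To see this, suppress $j$ and write the trace as $\sum_{a,b,c}\chi'_a\chi'_b\chi'_cF_{ab}F_{bc}F_{ca}$.

- Distinct indices contribute second moment $O(\operatorname{tr}B^3)=O(\rho^3)$.
- Three equal indices contribute $O(\lambda\operatorname{tr}B)$.
- The rest is $3\sum_{a\ne b}\chi_a'^2\chi'_bF_{aa}B_{ab}$. Splitting $\chi_a'^2$ into its mean and a centered part bounds its second moment by $O(\rho^2\operatorname{tr}B+\lambda^2\rho^2)$.

Hoeffding's inequality bounds every fixed exponential moment of $\ell_1$. Because $\|B^j\|_F\to0$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) eventually does the same for $\ell_2$. The integrand is therefore uniformly integrable. Since the sequence $\chi\in\mathcal G$ was arbitrary,

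$$\limsup\mathbb E_QL^2\le e^{\mu^2}. \tag{5}$$

This holds for each fixed $h$. Letting $h\to\infty$ slowly preserves (5) and makes $\mathbb P(\mathcal G)\to1$.

**Step 5: Identifying $L$.** Let $\mathsf N\sim\mathcal N(0,\mu^2)$, and let $\psi$ be bounded and continuous. By Step 2,

$$\mathbb E_Q[L\psi(\mathsf X)]\to\mathbb E\psi(\mathsf N+\mu^2)=\mathbb E\big[\psi(\mathsf N)e^{\mathsf N-\mu^2/2}\big].$$

Combining this with Step 1 and (5) gives

$$\limsup\mathbb E_Q\big(L-\psi(\mathsf X)\big)^2\le\mathbb E\big(e^{\mathsf N-\mu^2/2}-\psi(\mathsf N)\big)^2 .$$

Take $\psi(x)=\min(e^{x-\mu^2/2},n)$ and let $n\to\infty$. ∎

We now deduce Theorem 3.5. The law $P_U$ is a rotation of $P$, and it has a density because the data contain Gaussian noise. The law $Q$ is rotation invariant. Let $\mathsf X_U$ be $\mathsf X$ evaluated at the vectors $Uz_a$. By Lemma A.2,

$$\log\frac{dP_U}{dQ}=\mathsf X_U-\frac{\mu^2}2+o_Q(1).$$

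By Le Cam's first lemma, $P_U$, $P_{U'}$ and $Q$ are mutually contiguous. The terms that depend only on the norms $\|z_a\|_2$ cancel in a difference, which leaves

$$\mathsf X_U-\mathsf X_{U'}=\frac\gamma8\sum_j\big(T(u_j)-T(u'_j)\big)=\frac\gamma8\big(q(U)-q(U')\big).$$

By (4), its variance under $Q$ tends to $s^2$. Since $\mathsf X_U$ and $\mathsf X_{U'}$ have equal variances, its covariance with $\mathsf X_U$ tends to $s^2/2$. Le Cam's third lemma gives the limit under $P_U$. The claim about tests follows by symmetry and the Neyman–Pearson lemma. ∎

### A.4 Proof of Proposition 4.1

**The general bound.** For an arc $a=(e,e')$, put $G_{e'}=1/R(e',a)$ and $g_a=G_{e'}/(1+G_{e'})$. Lemma A.5(i) gives $K_{aa}\le g_a$. Since $K_{ab}^2\le K_{aa}$ and $\sum_bK_{ab}^2\le K_{aa}$,

$$\mathcal I\le\sum_aK_{aa}^2\le\sum_ag_a^2\le\sum_{a=(e,e')}(G_{e'}-g_a).$$

Now $G_{e'}$ equals $\nu_{e'}$ plus the sum of $g_b$ over the arcs $b$ leaving $e'$. The last sum therefore telescopes to at most $\sum_e\nu_e$.

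**Star.** The space $V^\perp$ consists of currents that are constant along each arm and sum to zero. An arm with its lead has resistance $\ell+1/\nu$. Hence

$$K_{ab}=\frac{\mathbf 1[a,b\text{ lie on the same arm}]-1/n}{\ell+1/\nu},$$

and summing fourth powers gives the claim.

**Path.** Here $K=\nu(\nu I+\mathsf L)^{-1}$, where $\mathsf L$ is the $(n-1)\times(n-1)$ tridiagonal matrix with entries $-1,2,-1$. Define $\vartheta\asymp\sqrt\nu$ by $2\cosh\vartheta=2+\nu$. For $a\le b$,

$$K_{ab}=\nu\,\frac{\sinh(a\vartheta)\sinh((n-b)\vartheta)}{\sinh\vartheta\,\sinh(n\vartheta)}=O\big(\sqrt\nu\,e^{-\vartheta(b-a)}\big).$$

In the stated range, a matching lower bound holds for $a,b\in[n/4,3n/4]$. So $\mathcal I\asymp n\nu^2/\vartheta\asymp n\nu^{3/2}$.

**Balanced tree.** Choose the height $i$ with $1\le2^i\nu<2$. A node at this height has resistance at most $\sum_{j=1}^i2^{-j}+(2^i\nu)^{-1}\le2$ to ground through its descendants, and so does its sibling. By Lemma A.5(i), the arc above it has $K_{aa}\ge1/6$. There are more than $n\nu/2$ such arcs. The general bound supplies the other inequality. ∎

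### A.5 Useful lemmas

Suppose a network is partitioned into $p$ pieces, and node $e$ lies in $p(e)$ of them. Counting vertices and edges in each piece gives

$$\sum_e\big(p(e)-1\big)=p-1. \tag{6}$$

**Lemma A.3 (Cutting).** *If a network is partitioned into $p$ pieces with informations $\mathcal I_i$, then*

$$\sum_i\mathcal I_i\le\mathcal I\le8\Big(\sum_i\mathcal I_i+p-1\Big).$$

*The first inequality holds for any family of edge-disjoint pieces.*

*Proof.* By (6), $V$ is a subspace of $\bigoplus_iV_i$ of codimension at most $p-1$. With $K'=\bigoplus_iK_i$, the difference $K-K'$ is therefore a principal block of a projection of rank at most $p-1$.

The Schur product theorem gives $K^{\circ4}\succeq K'^{\circ4}$, and summing all entries gives the first inequality. The entries of $K-K'$ lie in $[-1,1]$, so their fourth powers sum to at most $\|K-K'\|_F^2\le p-1$. This gives the second. Any edge-disjoint family extends to a partition by adding single edges. ∎

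**Lemma A.4 (Greedy partition).** *For a network without grounded nodes and any $h>0$, there is an integer $m\ge0$ such that:*

1. *there are $m$ edge-disjoint pieces of information at least $h$;*
2. *there is a partition into at most $2m+1$ pieces of information less than $h$.*

*Consequently $mh\le\mathcal I$, and $\mathcal I\le8h(4m+1)$ when $h\ge1$.*

*Proof.* A single edge has information zero. Work upward from the leaves, keeping at each node an open piece, possibly empty, of information less than $h$. At a node, first join each child's open piece to the arc above that child. Then join the results and the node's lead, one at a time.

Whenever a join would have information at least $h$, set its two parts aside and continue with the empty piece. Let $m$ count these events. The $m$ unions prove the first claim. Their parts, together with the last open piece, prove the second. The inequalities follow from Lemma A.3. ∎

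For an arc $a$ with ends $e,e'$, let $R(e,a)\in[0,\infty]$ be the effective resistance from $e$ to ground after $a$ is deleted. The branch at $e$ through $a$ has conductance $g(e,a)=1/(1+R(e',a))$. For ungrounded $e$, the quantity $1/R(e,a)$ is the sum of the conductances of its lead and its other branches.

**Lemma A.5 (Resistances).**

*(i) $K_{aa}=1/\big(1+R(e,a)+R(e',a)\big)$.*

*(ii) If every branch at an ungrounded node $e$ has conductance at most $\theta$, then grounding $e$ increases $\mathcal I^{1/4}$ by at most $\sqrt\theta$.*

*Proof.* (i) The entry $K_{aa}$ is the squared distance from the $a$-th basis vector to $V$. Minimizing first over the potentials on each side of $a$ leaves

$$\min_{x,y}\ (1-y+x)^2+\frac{x^2}{R(e,a)}+\frac{y^2}{R(e',a)},$$

which has the stated value.

(ii) Let $f$ minimize $\|Df\|$ subject to $f_e=1$. If $Df=0$, grounding $e$ leaves $V$ unchanged. Otherwise $Df$ spans the orthogonal complement of the new $V$ in the old one. So $K$ increases by $xx^\top$, where $x$ is the arc part of $Df/\|Df\|$.

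A branch of conductance $g$ receives current $g$, which can only divide as it moves away from $e$. Also $\|Df\|^2\ge g$. Hence $x_b^2\le\theta$ for every arc $b$. The entrywise $4$-norm of $xx^\top$ is $(\sum_bx_b^4)^{1/2}\le\sqrt\theta$, and the triangle inequality finishes the proof. ∎

**Lemma A.6 (Hermite expansion).** *For a unit vector $v$, let $x_a=\langle v,z_a\rangle$ and $T(v)=\sum_aH_4(x_a;\operatorname{Var}x_a)$. Let $t=\sum_{a\in\mathcal A}p_a^{\otimes4}$. Then*

$$T(v)=\sum_{\mathbf b}t_{\mathbf b}\prod_bH_{m_b}\big(\langle v,\zeta_b\rangle;\operatorname{Var}\langle v,\zeta_b\rangle\big), \tag{7}$$

*where $\mathbf b$ ranges over $4$-tuples of edges and $m_b$ is the multiplicity of $b$ in $\mathbf b$. The sum over any set of tuples has variance $O(\sum t_{\mathbf b}^2)$, taken over that set. In particular,*

$$\mathbb ET(v)=\mathcal I\,\kappa(Av),\qquad\operatorname{Var}T(v)=O(\mathcal I).$$

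*Proof.* Equation (7) is the addition formula for Hermite polynomials, applied to (2). Each $\zeta_b$ is symmetric, so its factors of degrees one to three have mean zero. Its factor of degree four has mean equal to its fourth cumulant. This is $\kappa(Av)$ on arcs and zero on leads, and $\sum_{b\in\mathcal A}t_{bbbb}=\mathcal I$.

After centering, two terms with different sets of edges are uncorrelated, because some edge contributes a centered factor to only one of them. Each set of edges accounts for at most $4^4$ tuples, and the eighth moments of the $\zeta_b$ are bounded. Finally, $\|t\|^2=\sum_{a,a'}\langle p_a,p_{a'}\rangle^4=\mathcal I$. ∎

### A.6 Remarks on §3

**On relaxing the design assumption.** Theorem 3.4 remains true if the Gram matrix of environment $e$ lies between $N_eI$ and $\Lambda N_eI$. By adding Gaussian noise, this experiment can be turned into the isotropic one with precisions $\nu_e$. In the same way it can be obtained from the isotropic one with precisions $\Lambda\nu_e$.

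Since $x^\top Kx=\min_f\|(x,0)-Df\|^2$, multiplying the precisions by $\Lambda$ gives a matrix between $K$ and $\Lambda K$ in the semidefinite order. By the Schur product theorem, $\mathcal I$ changes by a factor of at most $\Lambda^4$, which affects only the constants.
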